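# STABILITY OF GRADIENT DESCENT TO DATA PRUNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data pruning replaces a training set by a small weighted subset, in the hope that training on the subset gives the same model. On separable data, that model is determined by the trajectory of the optimizer, and known guarantees on the trajectory deteriorate with training time. In this paper, we determine how many examples are needed to reproduce the trajectory of gradient descent, with relative error $\delta$, on $n$ examples of margin $\gamma$. For any smooth, convex, nonincreasing loss and any horizon, $O(\gamma^{-2}\delta^{-2})$ examples keep every iterate within $\delta$ times the final norm, and this is optimal. For the logistic loss, one subset can follow the trajectory forever, with error $\delta$ times the current norm. Its optimal size is $\gamma^{-2}\delta^{-2}\min\{\log\log n,\delta^{-2}\}$, up to logarithms of $1/\gamma$, $1/\delta$ and the inverse step size. In particular, it is bounded independently of the number of examples, the dimension and the training time.

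## 1. Introduction

Many methods for selecting or distilling training data try to make training on a small set imitate training on the full one. They match gradients [1, 2], rank examples by gradient norms [3], or match trajectories [4, 5]. A recognized obstacle is that the errors made at individual steps accumulate [6].

The classical remedy is a *coreset*, a weighted subset that approximates the loss multiplicatively everywhere. Logistic regression has no small coresets [7], even at constant margin. For instance, take the examples $(e_0+e_i)/\sqrt2$. At the parameter $R(e_0-2e_i)$ with $R$ large, example $i$ carries almost all the loss, so none can be dropped. Moreover, on separable data the loss has no minimizer. The iterates diverge, and their direction approaches the maximum margin classifier only slowly [8, 9]. What has to be preserved is the trajectory itself. Can a subset do this if its size is not allowed to grow with the data or with the training time?

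We answer this question affirmatively and find the required size. First, we prove that sampling examples by their cumulative gradients preserves the trajectory up to any given horizon, with a sample size that does not depend on the horizon. Then, for the logistic loss, we construct one subset that is accurate at all times, including in the limit. Lower bounds show that the first result is tight up to a constant and the second up to logarithms.

To our knowledge, no such horizon-free bound was known. The guarantees in [1, 2] are stated in terms of an additive gradient error. In [10], gradient descent with step $\eta$ on $m$ uniform samples is shown to stay within $O(\eta T/\sqrt m+\eta\sqrt T)$ of the population trajectory for $T$ steps. Logistic iterates grow only like $\log T$, so the first term alone asks for $m$ almost quadratic in $\eta T$. Maurey's lemma [11] writes a single iterate as a combination of $O(\gamma^{-2}\delta^{-2})$ examples, but does not say that training on them finds it. Margin coresets [12, 13] preserve only the limiting classifier. Our proofs build on leave-one-out stability [14, 15], applied to separable data in [16], and on the construction of coresets by discrepancy and halving [17, 18].

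Sec. 2 sets up the problem and treats a given horizon. Sec. 3 treats all times at once. Sec. 4 proves the lower bounds, and Sec. 5 concludes.

## 2. Stability up to a Horizon

Let $z_1,\dots,z_n\in\mathbb R^d$ be the examples multiplied by their labels, with repetitions allowed. We assume that $\|z_i\|\le1$ and that $\langle u,z_i\rangle\ge\gamma>0$ for some unit vector $u$ and all $i$. The loss $\ell$ is convex and nonincreasing, $\ell'$ is $H$-Lipschitz, and the step size satisfies $\eta H\le1/2$. The letters $c,C$ denote absolute constants.

Pruning multiplies the weight of example $i$ by a factor $\omega_i\ge0$, which gives
$$F_\omega(w)=\frac1n\sum_i\omega_i\,\ell(\langle z_i,w\rangle),\qquad G_\omega(w)=w-\eta\nabla F_\omega(w).$$
The *size* of $\omega$ is its number of nonzero entries. We call $\omega$ *admissible* if $\frac1n\sum_i\omega_i\le2$. We compare the full trajectory $w_{t+1}=G_{\mathbf 1}(w_t)$ with the pruned trajectory $v_{t+1}=G_\omega(v_t)$, where $w_0=v_0=0$.

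For admissible $\omega$, the function $F_\omega$ is convex and $(1/\eta)$-smooth. Hence $G_\omega$ is nonexpansive and satisfies the standard inequality
$$\|G_\omega(x)-y\|^2\le\|x-y\|^2+2\eta\big(F_\omega(y)-F_\omega(G_\omega(x))\big). \tag{1}$$

Define the contributions of the examples to the full trajectory by
$$a_{i,t}=\frac\eta n|\ell'(\langle z_i,w_t\rangle)|,\qquad \alpha_{i,t}=\sum_{s<t}a_{i,s},\qquad A_t=\sum_i\alpha_{i,t},$$
so that $w_t=\sum_i\alpha_{i,t}z_i$. Let $B_t=\frac\eta n\sum_{s<t}\sum_i\omega_i|\ell'(\langle z_i,v_s\rangle)|$ be the corresponding total for $v_t$. Taking inner products with $u$ gives
$$\gamma A_t\le\|w_t\|\le A_t,\qquad \gamma B_t\le\|v_t\|. \tag{2}$$

Write $\Delta_t=v_t-w_t$, $D_t=\|\Delta_t\|$ and $\xi_t=\sum_i(\omega_i-1)a_{i,t}z_i$. The vector $\Delta_{t+1}-\xi_t=G_\omega(v_t)-G_\omega(w_t)$ has norm at most $D_t$. Therefore
$$\langle\xi_t,\Delta_{t+1}\rangle\ge D_{t+1}(D_{t+1}-D_t)\ge\tfrac12\big(D_{t+1}^2-D_t^2\big). \tag{3}$$

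**Theorem 1 (Stability up to a horizon).** *Let $T$ satisfy $w_T\ne0$, let $0<\delta\le1$, and let $m\ge96/(\gamma\delta)^2$. Draw $I_1,\dots,I_m$ independently from*
$$q_i=\frac1{2n}+\frac{\alpha_{i,T}}{2A_T},$$
*and set $\omega_i=|\{j:I_j=i\}|/(mq_i)$. Then $\omega$ is admissible and*
$$\mathbb E\max_{t\le T}\|v_t-w_t\|\le\delta\|w_T\|.$$

*Proof.* Admissibility follows from $q_i\ge1/(2n)$. Put $R=\|w_T\|$ and $\theta=\delta R/2$, and define
$$N_t=\max\{\theta,D_0,\dots,D_t\},\qquad \Psi_t=\Delta_t/N_t.$$

We begin with a pathwise maximal inequality, in the spirit of [19]. The potential $P_t=\frac12(D_t^2/N_t+N_t)$ satisfies $P_{t+1}-P_t\le\langle\xi_t,\Psi_{t+1}\rangle$. If $N_{t+1}=N_t$, this is immediate from (3). Otherwise $P_{t+1}=N_{t+1}=D_{t+1}$, while $P_t\ge D_t$, and the first inequality in (3) applies. Summing over $t$,
$$N_T\le\theta+2\sum_{t<T}\langle\xi_t,\Psi_{t+1}\rangle. \tag{4}$$

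Next, write $\xi_t=\frac1m\sum_j\zeta_{j,t}$, where
$$\zeta_{j,t}=\frac{a_{I_j,t}\,z_{I_j}}{q_{I_j}}-\sum_ia_{i,t}z_i.$$
Each $\zeta_{j,t}$ has mean zero and depends only on $I_j$. The choice of $q$ gives $\sum_{t<T}\|\zeta_{j,t}\|\le3A_T$.

Delete the $j$th draw from $\omega$, keeping the factor $1/m$. Let $\omega^j,v^j,N^j,\Psi^j$ be the resulting quantities, all independent of $I_j$. A step of $v$ is a step of the nonexpansive map $G_{\omega^j}$ plus the contribution of the deleted draw. Thus
$$\max_{t\le T}\|v_t-v^j_t\|\le b_j:=\frac{\eta}{nmq_{I_j}}\sum_{t<T}|\ell'(\langle z_{I_j},v_t\rangle)|,\qquad \sum_jb_j=B_T.$$
It follows that $|N_t-N_t^j|\le b_j$. Since $\|\Psi_t^j\|\le1$ and $N_t\ge\theta$, we get $\|\Psi_t-\Psi^j_t\|\le2b_j/\theta$.

By independence, $\mathbb E\langle\zeta_{j,t},\Psi^j_{t+1}\rangle=0$. Subtracting these terms in (4) yields
$$\mathbb EN_T\le\theta+\frac{12A_T\,\mathbb EB_T}{m\theta}.$$
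By (2), $A_T\le R/\gamma$ and $B_T\le(R+N_T)/\gamma$. Hence $\mathbb EN_T\le\frac\delta2R+\frac\delta4(R+\mathbb EN_T)$, which gives $\mathbb EN_T\le\delta R$. ∎

The subset in Theorem 1 need not approximate the gradient at any particular step. What matters is that the influences $b_j$ of the retained examples add up to $B_T$. The margin bounds this sum by the displacement of the iterate, however long that displacement takes.

The same proof applies to any convex $H$-smooth losses $f_i$ with $\langle-\nabla f_i(w),u\rangle\ge\gamma\|\nabla f_i(w)\|$ for all $w$, using gradient norms in place of $|\ell'|$. This includes multiclass cross-entropy on separable data.

## 3. Stability at All Times

Theorem 1 measures the error against the final iterate, and its subset depends on $T$. We now ask for more.

**Definition 1 (Trajectory coreset).** An admissible $\omega$ is a *$\delta$-trajectory coreset* if $\|v_t-w_t\|\le\delta\|w_t\|$ for every $t\ge0$.

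From here on, $\ell(x)=\log(1+e^{-x})$, $\eta\le1$, and $L=\log\frac{2}{\gamma\delta\eta}$.

**Theorem 2 (Stability at all times).** *Let $0<\delta\le1/2$ and $n\ge16$. Every dataset with margin $\gamma$ has a $\delta$-trajectory coreset of size at most*
$$\frac{CL^{3/2}}{\gamma^2\delta^2}\,\min\Big\{L+\log\log n,\ \frac{L^2}{\delta^2}\Big\}.$$

The norm of $w_t$ doubles infinitely often, so we cannot spend new examples on every doubling. We need two lemmas. The first matches finitely many stretches of the trajectory simultaneously. The second identifies long stretches on which the trajectory is nearly straight.

We use the following consequence of Banaszczyk's theorem [20]. Given finitely many vectors $x_a$ and test vectors $y_1,\dots,y_M$, there are signs $\sigma_a\in\{\pm1\}$ such that
$$\max_b\Big|\Big\langle\sum_a\sigma_ax_a,\,y_b\Big\rangle\Big|\le C\sqrt{\log(2M)}\,\max_a\|x_a\|\,\max_b\|y_b\|. \tag{5}$$

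**Lemma 1 (Matching interval sums).** *Let $(g_{i,s})$ be a finite real matrix with $n$ rows, let $V=\sum_{i,s}|g_{i,s}|$, and let $m\ge2$. There is $\omega\ge0$ of size at most $m$ such that, for every interval $I$ of columns and every $j$ with $\omega_j>0$, both*
$$\Big|\sum_i(\omega_i-1)\sum_{s\in I}g_{i,s}\Big|\quad\text{and}\quad\Big|\sum_i(\omega_i-1)\langle z_i,z_j\rangle\sum_{s\in I}g_{i,s}\Big|$$
*are at most $CV(\log m)^{3/2}/m$.*

*Proof.* We may take $V=1$, and it suffices to treat initial intervals $I=\{1,\dots,t\}$. Let $V_i=\sum_s|g_{i,s}|$, and let $N_0\ge2\max\{n,m\}$ be a power of two. Choose positive integers $n_i\ge N_0V_i/2$ with sum $N_0$. Split example $i$ into $n_i$ *atoms*, each of weight $1/n_i$.

In each round we pair the current atoms, discard one atom of each pair, and double the weight of the other. We stop when at most $m$ atoms remain, and let $\omega_i$ be the total remaining weight of example $i$.

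Consider a round with $N$ atoms. Let $h_a$ be the row of atom $a$ multiplied by its current weight, so that $\|h_a\|_1\le2/N$. Put $\tilde z_a=(z_a,1)$. The round changes the sums in the lemma by
$$\sum_a\sigma_a\langle\tilde z_a,y\rangle\sum_{s\le t}h_{a,s}. \tag{6}$$
Here paired atoms have opposite signs, and $y$ is either $(0,1)$ or $(z_b,0)$ for a current atom $b$. These $N+1$ choices of $y$ cover every example that survives to the end.

Group the indices $t\ge0$ by the value of $\lfloor N\sum_a\sum_{s\le t}|h_{a,s}|\rfloor$. Let $0=t_0<\dots<t_p$, with $p\le2N$, be the first elements of the groups. Replacing $t$ by the first element of its group changes (6) by at most $1/N$.

Arrange the gaps $(t_{r-1},t_r]$, padded with empty ones, as the leaves of a binary tree with $\Lambda=\log_2(4N)$ levels. Let the vector $\phi_a$ list the sums of $h_a$ over the nodes of this tree. Each level contributes at most $2/N$ in $\ell_1$ norm, so $\|\phi_a\|\le2\sqrt\Lambda/N$. Moreover,
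$$\sum_{s\le t_r}h_{a,s}=\langle\phi_a,\psi_r\rangle,$$
where $\psi_r$ is a zero-one vector with at most $\Lambda$ ones.

Apply (5) to the vectors $\phi_a\otimes\tilde z_a-\phi_{a'}\otimes\tilde z_{a'}$, one for each pair $(a,a')$, and to the $O(N^2)$ test vectors $\psi_r\otimes y$. The resulting signs make (6) at most $C(\log N)^{3/2}/N$ in absolute value for all $t$ and $y$. Summing over the powers of two $N>m$ completes the proof. ∎

It is convenient to measure time by $r_t=\log(1+\eta t)$.

**Lemma 2 (Straight stretches).** *Let $\omega$ be admissible and $0<\delta\le1/2$. Let $\nu\in\mathbb R^d$ have norm $\Gamma\in[\gamma,1]$, let $0\le\tau<\tau'\le\infty$, and let $0\le\pi_i\le e^\tau/n$. Suppose that $\hat\pi=\sum_i\omega_i\pi_i$ and $\hat\mu=\sum_i\omega_i\pi_iz_i$ satisfy*
$$\hat\pi\ge1-\delta^2,\qquad\|\hat\mu-\nu\|\le3\delta\Gamma,\qquad\langle\hat\mu,\nu\rangle\le(1+2\delta^2)\Gamma^2, \tag{7}$$
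*and that*
$$\frac1n\sum_{i:\,\langle z_i,\nu\rangle<\Gamma^2}\omega_i\le2e^{1-\tau'}. \tag{8}$$
*Put $\lambda=\tau+2\log(2/\gamma)$, $\rho_t=\log(e^\lambda+\eta t)$ and $y_t=\rho_t\nu/\Gamma^2$. Then*
$$\|v_t-y_t\|\le9\delta\|y_t\|\qquad\text{whenever}\qquad\lambda/\delta^2\le r_t\le\tau'/4.$$

*Proof.* Fix such a $t$, and let $s<t$. We have $r_t\le\rho_t\le r_t+\lambda$ and $1\le\lambda\le\delta^2\rho_t$. The increment $h_s=\rho_{s+1}-\rho_s$ satisfies $\frac\eta2e^{-\rho_s}\le h_s\le\eta e^{-\rho_s}\le1$.

We first bound the loss at $y_s$. An example not counted in (8) has loss at most $e^{-\rho_s}$. Every example has loss at most $1+\rho_s/\gamma\le e^{\rho_s}/\gamma$. Since
$$1+\log(1/\gamma)+2\rho_s\le2r_t+3\lambda\le\tau',$$
admissibility and (8) give $F_\omega(y_s)\le4e^{-\rho_s}$. Hence $2\eta F_\omega(y_s)\le16h_s$.

We next bound the loss from below. If $b\ge0$ and $0\le a\le e^{-b}$, then $\ell(x)\ge a(b-x)$. This is trivial for $x\ge b$. For $x<b$, concavity of the logarithm gives $\ell(x)\ge e^{-b}\log(1+e^{b-x})\ge e^{-b}(b-x)$. Take $b=\rho_s-\lambda$ and $a=nh_s\pi_i/(\eta\Gamma^2)$, which is at most $e^{\lambda-\rho_s}$. Summing over $i$, we obtain for every $v$
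$$\eta F_\omega(v)\ge\frac{h_s}{\Gamma^2}\big[\hat\pi(\rho_s-\lambda)-\langle\hat\mu,v\rangle\big].$$

Let $x_s=v_s-y_s$. Since $v_{s+1}-y_s=x_{s+1}+h_s\nu/\Gamma^2$, inequality (1) with $y=y_s$ and the two loss bounds give
$$\|x_{s+1}\|^2\le\|x_s\|^2+16h_s+\frac{2h_s}{\Gamma^2}\Big[\langle\hat\mu-\nu,x_{s+1}\rangle+\rho_{s+1}\frac{\langle\hat\mu,\nu\rangle}{\Gamma^2}-\hat\pi(\rho_s-\lambda)\Big].$$
By (7), the last two terms in the bracket add up to at most $h_s+\lambda+3\delta^2\rho_t\le5\delta^2\rho_t$.

Put $X=\max_{s\le t}\|x_s\|$ and $Y=\|y_t\|=\rho_t/\Gamma$. We have $\|x_0\|\le\delta^2Y$ and $\sum_{s<t}h_s\le\rho_t\le\delta^2Y^2$. Summing the recursion gives
$$X^2\le27\delta^2Y^2+6\delta XY,$$
so $X\le9\delta Y$. ∎

*Proof of Theorem 2.* We assume $\delta\le1/18$ and obtain error $36\delta$. Rescaling $\delta$ then proves the theorem.

*Step 1: growth.* We have $A_{t+1}-A_t\ge\frac\eta2e^{-A_t}$, so $e^{A_t}\ge1+\eta t/2$. In the other direction, summing (1) with $\omega=\mathbf1$ and $y=r_tu/\gamma$ gives $\|w_t-y\|^2\le\|y\|^2+2$. Together with (2) and $A_1=\eta/2$, this shows that for $t\ge1$,
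$$\tfrac12\max\{\eta,r_t\}\le A_t\le2(r_t+1)/\gamma^2. \tag{9}$$

*Step 2: plateaus.* For each integer $\tau\ge0$, consider the reduced convex hull [21]
$$\mathcal H_\tau=\Big\{\sum_i\pi_iz_i:\ \sum_i\pi_i=1,\ 0\le\pi_i\le e^\tau/n\Big\}.$$
Let $\Gamma(\tau)\in[\gamma,1]$ be its distance from the origin. This is nonincreasing in $\tau$, and constant for $\tau\ge\log n$.

Split the nonnegative integers into maximal intervals $[\tau_k,\tau_{k+1})$, called *plateaus*, on which $\lfloor\log_{1+\delta^2}\Gamma(\tau)^2\rfloor$ is constant. Then
$$0=\tau_0<\dots<\tau_K\le\lceil\log n\rceil,\qquad\tau_{K+1}=\infty,\qquad K\le CL/\delta^2.$$

Put $\lambda_k=\tau_k+2\log(2/\gamma)$. Call a time $t\ge1$ *quiet* if $\lambda_k/\delta^2\le r_t\le\tau_{k+1}/4$ for some $k$, and in that case call plateau $k$ *long*. Let
$$J=\min\{L+\log\log n,\ L^2/\delta^2\}.$$
A long plateau has $\tau_{k+1}\ge4(\tau_k+1)$, so there are at most $CJ$ long plateaus.

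Suppose $t\ge1$ is not quiet, and take the largest $k$ with $\tau_k<4r_t$. Then $r_t<\lambda_k/\delta^2$, and (9) gives
$$\frac{\eta(\tau_k+1)}{10}\le A_t\le\frac{4\lambda_k}{\gamma^2\delta^2}. \tag{10}$$
For $l\in\mathbb Z$, define the *block* $\{t\ge1:2^l\le A_t<2^{l+1}\}$, which is finite by (9). Mark a block if it contains a time that is not quiet. For each $k$, the range (10) meets at most $CL$ blocks. All these ranges together meet at most $C(L+\log\log n)$ blocks. Thus at most $CJ$ blocks are marked.

*Step 3: the subset.* For each long plateau $k$, let $\mu=\sum_i\pi_iz_i$ be the point of least norm in $\mathcal H_{\tau_k}$, with $\pi$ feasible at that level. Let $\nu$ be the point of least norm in $\mathcal H_{\tau_{k+1}-1}$, using the full convex hull if $k=K$. Set $E=\{i:\langle z_i,\nu\rangle<\|\nu\|^2\}$.

Form a matrix by concatenating the following groups of columns:

- The constant column $1/n$.
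- For each marked block $l$, with last time $T_l$, the columns $2^{-l}a_{i,s}$ for $s<T_l$, followed by the columns $4^{-l}a_{i,s}\langle z_i,w_{s+1}\rangle$ for $s<T_l$.
- For each long plateau, the columns $\pi_i$, $\pi_i\langle z_i,\mu\rangle$ and $\pi_i\langle z_i,\nu\rangle$, and also $\mathbf1_E(i)/|E|$ if $E\ne\emptyset$.

A marked block contributes at most $6$ to $V$, and a long plateau at most $4$. Hence $V\le CJ$. Since $\log(J/(\gamma\delta)^2)\le CL$, Lemma 1 provides $\omega$ of size at most $CJL^{3/2}/(\gamma\delta)^2$ with all errors at most $\varepsilon=\gamma^2\delta^2$. The constant column makes $\omega$ admissible.

*Step 4: times in marked blocks.* Let $t$ lie in marked block $l$. Each increment $v_{p+1}-v_p$ is a nonnegative combination of retained examples, with total coefficient $B_{p+1}-B_p$. Summation by parts and Lemma 1 give
$$\sum_{s<t}\langle\xi_s,v_{s+1}\rangle=\sum_{p<t}\Big\langle\sum_{s=p}^{t-1}\xi_s,\ v_{p+1}-v_p\Big\rangle\le\varepsilon2^lB_t.$$
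The second family of columns of this block gives $|\sum_{s<t}\langle\xi_s,w_{s+1}\rangle|\le\varepsilon4^l$. Summing (3) and using (2),
$$D_t^2\le2\varepsilon A_t(A_t+B_t)\le2\delta^2\|w_t\|\big(2\|w_t\|+D_t\big).$$
Therefore $D_t\le3\delta\|w_t\|$.

*Step 5: quiet times.* Fix a long plateau $k$, and write $\Gamma=\|\nu\|$. We verify the hypotheses of Lemma 2 with $\tau=\tau_k$ and $\tau'=\tau_{k+1}$.

By minimality, $\langle x,\nu\rangle\ge\Gamma^2$ for every $x$ in the hull that defines $\nu$. If $k=K$, this makes $E$ empty. If $k<K$, it forces $|E|<ne^{1-\tau'}$, since otherwise the mean of the examples in $E$ would belong to that hull. The column $\mathbf1_E/|E|$ now gives (8).

The point $\mu$ belongs to the same hull, and $\|\mu\|^2\le(1+\delta^2)\Gamma^2$ by the definition of a plateau. Hence
$$\|\mu-\nu\|^2\le\|\mu\|^2-\Gamma^2\le\delta^2\Gamma^2,\qquad\langle\mu,\nu\rangle\le(1+\delta^2)\Gamma^2.$$
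The other three columns give $|\hat\pi-1|\le\varepsilon$. They also give $|\langle\hat\mu-\mu,x\rangle|\le\varepsilon$ whenever $x$ is $\mu$, $\nu$, or a retained example. Since $\hat\mu$ is a nonnegative combination of retained examples with total coefficient $\hat\pi$,
$$\|\hat\mu-\mu\|^2\le\varepsilon\hat\pi+\varepsilon\le3\varepsilon.$$
As $\varepsilon\le\delta^2\Gamma^2$, all three conditions in (7) follow.

Conditions (7) and (8) also hold for the weights $\mathbf1$. At a quiet time, Lemma 2 therefore places both $v_t$ and $w_t$ within $9\delta\|y_t\|$ of the same point $y_t$. Thus $D_t\le18\delta\|y_t\|\le36\delta\|w_t\|$.

Every $t\ge1$ is quiet or lies in a marked block, so the proof is complete. ∎

Theorem 2 implies that the normalized classifiers $v_t/\|v_t\|$ and $w_t/\|w_t\|$ are within $2\delta$ of each other for all $t\ge1$. One subset thus preserves the result of early stopping at every time, as well as the implicit bias in the limit. Its size is bounded because $\Gamma(\tau)$ can drop appreciably only a bounded number of times, and away from those drops the trajectory is nearly straight.

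## 4. Lower Bounds

The lower bounds use only that $v_t$ lies in the span of the retained examples. They therefore also apply if the pruned run may use time-dependent weights, momentum or different step sizes.

Let $\gamma\le1/2$ and $\delta\le1/64$, and put $Q=16/(\gamma\delta)^2$ and $M=\lceil(\gamma\delta)^{-2}\rceil$. Say that a subset $S$ *captures* time $t$ if its span contains a vector within $\delta\|w_t\|$ of $w_t$.

**Theorem 3 (Optimality).**

*(a) There is a dataset of $M$ examples with margin $\gamma$ such that, for every loss of Sec. 2, a subset that captures even one time with $w_t\ne0$ has at least $1/(4097\gamma^2\delta^2)$ elements.*

*(b) Let $K$ be an integer with $1\le K\le(64\delta)^{-2}$, and let $n\ge\exp(2Q^K)$. There is a dataset of $n$ examples with margin $\gamma$ such that, for the logistic loss, a subset that captures all times has at least $K/(4097\gamma^2\delta^2)$ elements.*

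*Proof.* Take mutually orthogonal unit vectors $e_0,\dots,e_K$ and $f_{k,j}$, for $1\le k\le K$ and $1\le j\le M$. Let $\bar f_k=\frac1M\sum_jf_{k,j}$. *Cloud* $k$ consists of the $M$ points
$$\mu_k+\tfrac12(f_{k,j}-\bar f_k),\qquad\text{where}\quad\mu_k=\gamma\Big(e_0+64\delta\sum_{l=k}^Ke_l\Big).$$
Its mean is $\mu_k$, and $\gamma\le\|\mu_k\|\le\sqrt2\gamma$. All points have norm at most one and margin $\gamma$ along $e_0$. Every point $z$ in clouds $1,\dots,k$ satisfies $\langle z,\mu_k\rangle=\|\mu_k\|^2$.

We claim that if some $v$ in the span of $S$ satisfies
$$\|v-\mu_k\|\le16\gamma\delta, \tag{11}$$
then the number $m_k$ of distinct points of cloud $k$ in $S$ is at least $1/(4097\gamma^2\delta^2)$.

To see this, let $s_j$ be the sum of the coefficients of $v$ on cloud $j$. For $l\ge1$, we have $\langle v,e_l\rangle=64\gamma\delta\sum_{j\le l}s_j$. Thus (11) gives $\sum_{j\le k}s_j\ge3/4$ and $\sum_{j<k}s_j\le1/4$, so $s_k\ge1/2$.

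Let $c_1,\dots,c_M$ be the coefficients on the points of cloud $k$. The component of $v$ in the span of the $f_{k,j}$ has squared norm
$$\frac14\Big(\sum_jc_j^2-\frac{s_k^2}M\Big)\ge\frac1{16}\Big(\frac1{m_k}-\frac1M\Big).$$
By (11), this is at most $256\gamma^2\delta^2$. Since $1/M\le\gamma^2\delta^2$, the claim follows.

For (a), take $K=1$ and one copy of each point. By induction, $w_t$ is a nonnegative multiple of $\mu_1$. Rescaling a vector that captures time $t$ gives (11).

For (b), repeat every point of cloud $k$ exactly $\lceil ne^{-Q^k}/M\rceil$ times. Since $ne^{-Q^K}\ge M$, cloud $k$ then has between $ne^{-Q^k}$ and $2ne^{-Q^k}$ examples. The total is less than $n$, and we pad the dataset with copies of a point of cloud 1.

Fix $k$. Apply Lemma 2 with $\omega=\mathbf1$, $\nu=\mu_k$, $\tau=Q^k$ and $\tau'=Q^{k+1}$, taking $\pi$ uniform on cloud $k$ without the padding. Condition (7) holds because $\hat\pi=1$ and $\hat\mu=\nu$. Condition (8) holds because the later clouds form a fraction at most $4e^{-Q^{k+1}}$ of the data.

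The window of Lemma 2 contains $[2Q^k/\delta^2,\,4Q^k/\delta^2]$. The sequence $r_t$ is unbounded and has increments less than one, so it visits this window. At such a time, $\|w_t-y_t\|\le9\delta\|y_t\|$, and $y_t$ is a positive multiple of $\mu_k$.

If $S$ captures this time, its span contains a vector within $11\delta\|y_t\|$ of $y_t$. After rescaling, that vector satisfies (11), because $11\sqrt2<16$. Summing the claim over $k$ proves (b). ∎

Part (a) shows that Theorem 1 is optimal up to a constant. To compare with Theorem 2, let $m^*$ be the smallest size of a $\delta$-trajectory coreset, in the worst case over datasets with margin $\gamma$ and at most $n$ examples, where $n\ge M$. Use part (b) with the largest allowed $K$, or part (a) if no $K$ is allowed. Together with Theorem 2, this gives
$$\frac cL\cdot\frac{\min\{\log\log n,\ \delta^{-2}\}}{\gamma^2\delta^2}\ \le\ m^*\ \le\ CL^{7/2}\cdot\frac{\min\{\log\log n,\ \delta^{-2}\}}{\gamma^2\delta^2}.$$

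## 5. Conclusions

We determined how far a separable dataset can be pruned without changing the trajectory of gradient descent. Following the trajectory up to any horizon takes $\Theta(\gamma^{-2}\delta^{-2})$ examples, the same order as merely representing its last iterate. Following logistic regression at every scale costs an additional factor of $\log\log n$, up to logarithms, and this factor saturates at $\delta^{-2}$.

Both constructions use information from a run on the full data. They establish how compressible training is, but do not speed up that first run. Finding such subsets more cheaply, removing the logarithms in Theorem 2, and treating nonconvex models remain open.

## References

[1] B. Mirzasoleiman, J. Bilmes, and J. Leskovec, "Coresets for data-efficient training of machine learning models," ICML, 2020.

[2] K. Killamsetty et al., "GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training," ICML, 2021.

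[3] M. Paul, S. Ganguli, and G. K. Dziugaite, "Deep learning on a data diet: Finding important examples early in training," NeurIPS, 2021.

[4] G. Cazenavette, T. Wang, A. Torralba, A. A. Efros, and J.-Y. Zhu, "Dataset distillation by matching training trajectories," CVPR, 2022.

[5] H. Liu et al., "GLOBE: Trajectory-aligned gradient matching with structured sparse optimization for coreset selection," arXiv:2608.02690, 2026.

[6] J. Du, Y. Jiang, V. Y. F. Tan, J. T. Zhou, and H. Li, "Minimizing the accumulated trajectory error to improve dataset distillation," CVPR, 2023.

[7] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff, "On coresets for logistic regression," NeurIPS, 2018.

[8] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," JMLR, 2018.

[9] Z. Ji and M. Telgarsky, "The implicit bias of gradient descent on nonseparable data," COLT, 2019.

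[10] I. Amir, R. Livni, and N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," NeurIPS, 2022.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," Séminaire d'Analyse Fonctionnelle, 1980–1981.

[12] S. Har-Peled, D. Roth, and D. Zimak, "Maximum margin coresets for active and noise tolerant learning," IJCAI, 2007.

[13] K. L. Clarkson, "Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm," ACM Trans. Algorithms, 2010.

[14] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," ICML, 2016.

[15] Y. Lei and Y. Ying, "Fine-grained analysis of stability and generalization for stochastic gradient descent," ICML, 2020.

[16] M. Schliserman and T. Koren, "Stability vs implicit bias of gradient methods on separable data and beyond," COLT, 2022.

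[17] J. M. Phillips and W. M. Tai, "Near-optimal coresets of kernel density estimates," Discrete Comput. Geom., 2020.

[18] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," COLT, 2019.

[19] M. Beiglböck and P. Siorpaes, "Pathwise versions of the Burkholder–Davis–Gundy inequality," Bernoulli, 2015.

[20] W. Banaszczyk, "Balancing vectors and Gaussian measures of n-dimensional convex bodies," Random Structures & Algorithms, 1998.

[21] K. P. Bennett and E. J. Bredensteiner, "Duality and geometry in SVM classifiers," ICML, 2000.
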